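# A Two-Point Proof of Efficiency for Doubly Robust Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Xu, Ye, Zhou, Zhu, Quinzan and Shi on doubly robust alignment. The theorem identifies the semiparametric efficiency bound for the probability that a target policy is preferred to the reference policy. It also bounds the distance between that bound and the mean squared error of a doubly robust estimator. Our proof rests on one observation: an estimating function that takes its reference policy from one law and its preference function from another is unbiased under both. This yields the pathwise derivative with no remainder to estimate, and a single explicit submodel then replaces the computation of the tangent space. The proof is self-contained and has explicit constants.

## 1 Introduction

Large language models are commonly aligned using pairwise comparisons of their responses. A natural measure of a policy's quality is its total preference [2], the probability that its response beats one drawn from the reference policy. Estimating this probability involves two models that may be wrong, one for the reference policy and one for human preference.

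Xu et al. [1] introduced an estimator that tolerates an error in either model. Their main theorem [1, Theorem 2] computes the semiparametric efficiency bound (SEB) and compares the estimator's mean squared error (MSE) with it. Its proof has three laborious parts.

1. **Derivatives.** The scores of the prompt distribution, the reference policy and the preference function are computed, and a derivative identity is checked for each.
2. **Tangent space.** The model is restricted, because the two responses are conditionally i.i.d. and preferences do not depend on the order of display. Three tangent subspaces are therefore derived, and the influence function is split among them.
3. **Variance.** The estimator is expanded into four terms, whose variances and covariances are bounded separately.

Our contributions are as follows (see also Table 1).

- We prove the whole theorem without these calculations (Theorem 2; Appendices A.1–A.3). The key is the exact identity (5), which expresses the change in total preference between *any* two laws as the change in the mean of *one* bounded function. Only the Cauchy–Schwarz and triangle inequalities and dominated convergence are needed. We also drop the assumption in [1, Appendix A.3] that the reference-policy error is bounded.
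- As a supplement, we derive the policy optimization bounds of [1] (Theorems 5 and 7). These use one textbook maximal inequality, which plays no part in the main proof.

Results are numbered as in [1].

## 2 Related Works

Three lines of research are relevant.

**Efficient preference evaluation.** The estimator and the theorems below are due to [1], and we know of no other proof of their main theorem. Efficient inference from pairwise comparisons, for other estimands or models, is studied in [3, 4, 5].

**Doubly robust methods.** The estimator is a symmetrized form of augmented inverse probability weighting [6, 7]. The product form of its bias (Lemma 1) is classical, and is called the mixed bias property in [8]. Robins and Rotnitzky [9] showed that doubly robust estimating functions are orthogonal to nuisance scores. Ying [10] extends this by comparing laws that share the target value and one nuisance function.

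The argument closest to ours is the proof of Proposition 1 of Rotnitzky, Smucler and Robins [8]. They use the mixed bias property to vary one component of the law at a time, and then add three partial derivatives. Identity (5) lets all components move at once, so it needs neither a parametrization nor a chain rule. It is an elementary consequence of double robustness, but we have not seen it used for this purpose.

**Efficiency bounds.** The usual shortcut to an influence function is a von Mises expansion [11, Section 3.2], whose remainder must be shown to be negligible along each submodel. Another route passes through Neyman orthogonality [12]. In a restricted model, either route still leaves membership of the tangent space to be checked. We settle that by writing down a least favorable submodel, an idea due to Stein [13]. Ours is the product of two standard devices, an exponential tilt and a linear tilt [14, Chapter 25].

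**Table 1.** The steps in the proof of the main theorem.

| Step | Xu et al. [1] | This paper |
|---|---|---|
| Pathwise derivative | three score calculations | one exact identity |
| Efficiency | three tangent subspaces | one submodel |
| Excess variance | four terms and their covariances | one $L^2$ bound |

## 3 Preliminaries: Data, Modeling and the Efficiency Bound

**Data generating process.** As in [1], prompts and responses range over finite or countable sets. We observe $n$ independent copies of $W=(X,Y^{(1)},Y^{(2)},Z)$, whose law is

$$
P(x,y,y',z)=f(x)\,\mu(y|x)\,\mu(y'|x)\,g(x,y,y')^{z}\{1-g(x,y,y')\}^{1-z}. \tag{1}
$$

Here $\mu$ is the reference policy and $g$ is the preference function, written $\pi_{\rm ref}$ and $g^*$ in [1]. The function $g$ is *skew*: $g(x,y,y')+g(x,y',y)=1$. Hence the swapped tuple $W'=(X,Y^{(2)},Y^{(1)},1-Z)$ also has law $P$.

We write $\mathbb E$ and $\|\cdot\|$ for the mean and the $L^2$ norm under $P$, and $\mathbb E_n$ for the sample mean. Inside an expectation or a norm, omitted arguments are $(Y^{(1)}|X)$ for a policy and $(X,Y^{(1)},Y^{(2)})$ for a preference function. We set $0/0=0$.

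**Model and target.** Fix a target policy $\pi$. The model $\mathcal M$ consists of all laws (1) with $g$ skew and with $\mu>0$ wherever $\pi>0$. The last condition identifies the total preference

$$
p(P)=\sum_{x,y,y'}f(x)\,\pi(y|x)\,\mu(y'|x)\,g(x,y,y').
$$

When $P$ is fixed and $\pi$ varies, we denote it by $p^*(\pi)$.

**Efficiency bound.** A *submodel* with *score* $s\in L^2(P)$ is a curve $P_t$ in $\mathcal M$ such that

$$
\sum_\omega|P_t(\omega)-P(\omega)-t\,s(\omega)P(\omega)|=o(|t|)\qquad(t\to0). \tag{2}
$$

This forces $\mathbb Es=0$. Every curve that is differentiable in quadratic mean satisfies (2): factor $P_t-P=(\sqrt{P_t}-\sqrt P)(\sqrt{P_t}+\sqrt P)$ and apply Cauchy–Schwarz. The efficiency bound is the supremum of the Cramér–Rao bounds of the submodels,

$$
\mathrm{SEB}=\sup\frac{\{\frac{d}{dt}p(P_t)|_{t=0}\}^2}{n\,\mathbb Es^2}.
$$

The supremum will be attained by a curve with a smooth, bounded likelihood ratio. The usual stricter notions of a regular submodel therefore give the same value.

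## 4 Doubly Robust Preference Evaluation and Optimization

**DR estimator.** Let $\nu$ be a policy with $\pi/\nu$ bounded, and let $h(x,y,y')$ take values in $[0,1]$. Put

$$
w_\nu=\frac{\pi(Y^{(1)}|X)}{\nu(Y^{(1)}|X)},\qquad m_h(x,y')=\sum_y\pi(y|x)\,h(x,y,y'),
$$

and define

$$
\phi_{\nu,h}(W)=m_h(X,Y^{(2)})+w_\nu\{Z-h(X,Y^{(1)},Y^{(2)})\},\qquad
\psi_{\nu,h}(W)=\frac{\phi_{\nu,h}(W)+\phi_{\nu,h}(W')}2. \tag{3}
$$

The doubly robust estimator is $\widehat p_{\rm DR}(\pi)=\mathbb E_n\psi_{\widehat\mu,\widehat g}$. As in [1], the working models $\widehat\mu$ and $\widehat g$ are independent of the sample, and we condition on them throughout.

For skew $h$, formula (3) is the estimating function in [1, Equation (8)]:

$$
\psi_{\nu,h}=\frac{m_h(X,Y^{(1)})+m_h(X,Y^{(2)})}2+\frac12\left\{\frac{\pi(Y^{(1)}|X)}{\nu(Y^{(1)}|X)}-\frac{\pi(Y^{(2)}|X)}{\nu(Y^{(2)}|X)}\right\}(Z-h). \tag{4}
$$

The analysis in [1] tacitly takes $\widehat g$ to be skew. This matters: with $\nu=\mu$ and $h\equiv0$, the right side of (4) has bias $-1/2$. By working with (3) we cover every $\widehat g$, skew or not.

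**Lemma 1.** *For every $P\in\mathcal M$ and all $\nu,h$ as above,*

$$
\mathbb E\psi_{\nu,h}-p(P)=\mathbb E[(w_\nu-w_\mu)(g-h)].
$$

**Two-point identity.** Suppose $\pi/\mu$ is bounded, and let $Q\in\mathcal M$ be any other law, with preference function $g_Q$. The hybrid $\psi_{\mu,g_Q}$ has the correct reference policy under $P$ and the correct preference function under $Q$. By Lemma 1 it is unbiased under both, so

$$
\boxed{\,p(Q)-p(P)=\sum_\omega\psi_{\mu,g_Q}(\omega)\,\{Q(\omega)-P(\omega)\}.\,} \tag{5}
$$

**Preference optimization.** Given a policy class $\Pi$ and $\beta>0$, doubly robust preference optimization (DRPO) returns

$$
\widehat\pi\in\arg\max_{\pi\in\Pi}\big\{\widehat p_{\rm DR}(\pi)-\beta\,\mathbb E_nD_{\rm KL}[\pi(\cdot|X)\,\|\,\widehat\mu(\cdot|X)]\big\}.
$$

The Bradley–Terry (BT) model states that $g(x,y,y')=\sigma(r(y,x)-r(y',x))$, where $\sigma$ is the logistic function and $r$ is a reward. In that case $\widehat g$ is built in the same way from an estimate $\widehat r$, and the expected reward is $J(\pi)=\mathbb E\sum_y\pi(y|X)r(y,X)$.

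## 5 Theoretical Analysis

We treat evaluation first and optimization second. The conditions are those of [1], and the main theorem uses only the first.

**Assumption 1 (Coverage).** For some $L\ge1$, we have $\pi\le L\mu$ and $\pi\le L\widehat\mu$.

**Assumption 2 (Boundedness).** Under the BT model, $|r|\le B$ and $|\widehat r|\le B$.

**Assumption 3 (Realizability).** Under the BT model, $\Pi$ contains a policy $\pi^*$ that maximizes $J$ over all policies.

**Assumption 4 (Model complexity).** $\Pi$ is of VC type $(A,v)$, where $A\ge e$ and $v\ge1$, with an envelope $F\le L\min(\mu,\widehat\mu)$.

VC type means that, for every finitely supported law $Q$ and every $u\in(0,1]$, the class has an $L^2(Q)$-net of radius $u\|F\|_{L^2(Q)}$ with at most $(A/u)^v$ members. The envelope is left unspecified in [1]. The natural choice $F=\sup_{\pi\in\Pi}\pi$ obeys our bound whenever Assumption 1 holds on $\Pi$.

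**MSE of $\widehat p_{\rm DR}(\pi)$.** Write $\psi=\psi_{\mu,g}$, and measure the errors of the working models by

$$
a=\min\{1,\|\widehat\mu/\mu-1\|\},\qquad b=\|\widehat g-g\|.
$$

**Theorem 2 (MSE).** *Under Assumption 1, $\mathrm{SEB}=n^{-1}\mathrm{Var}(\psi)$, and*

$$
\big|\mathrm{MSE}(\widehat p_{\rm DR}(\pi))-\mathrm{SEB}\big|\le\frac{4L^2(a+b)}n+L^2a^2b^2. \tag{6}
$$

Since $a\le\|\widehat\mu/\mu-1\|$, this contains [1, Theorem 2]. The first term in (6) bounds the change in variance, and the second bounds the squared bias. Two corollaries can be read off directly.

**Corollary 3 (Doubly robust evaluation).** *Under Assumption 1, if $\widehat\mu=\mu$ or $\widehat g=g$, then the MSE is $O(1/n)$.*

**Corollary 4 (Semiparametric efficiency).** *Under Assumption 1, if $\mathrm{Var}(\psi)>0$, $a,b\to0$ and $ab=o(n^{-1/2})$, then $\mathrm{MSE}/\mathrm{SEB}\to1$.*

**Regret of $\widehat\pi$.** Let $\mathrm{Gap}(\pi)=\sup_{\pi'\in\Pi}p^*(\pi')-p^*(\pi)$. As in the proofs of [1], the next bounds hold in expectation over the sample. Implied constants depend only on the constants in the assumptions, and not on $v$, $n$ or $\beta$.

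**Theorem 5 (Performance gap).** *If Assumption 1 holds for all $\pi\in\Pi$ and Assumption 4 holds, then*

$$
\mathbb E\,\mathrm{Gap}(\widehat\pi)=O\big(\beta+\sqrt{v/n}+ab\big).
$$

Setting $ab=0$ gives the following.

**Corollary 6 (Doubly robust optimization).** *In Theorem 5, if $\beta\to0$ as $n\to\infty$ and either working model is correct, then $\mathbb E\,\mathrm{Gap}(\widehat\pi)\to0$.*

The last result compares DRPO with the baselines based on proximal policy optimization (PPO) and direct preference optimization (DPO). Their definitions are recalled in Appendix A.5.

**Theorem 7 (Suboptimality gap).** *Assume the BT model, Assumptions 2 and 3, and the conditions of Theorem 5. The expected shortfall of $J$ from $J(\pi^*)$ is*

$$
O\big(\beta+\sqrt{v/n}+a\|\widehat r-r\|\big)\ \text{ for DRPO},\qquad
O\big(\beta+\sqrt{v/n}+\|\widehat r-r\|\big)\ \text{ for PPO}.
$$

*If Assumption 3 is replaced by the DPO conditions of [1], restated in Appendix A.5, then for some $c>0$ the expected shortfall of DPO is*

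$$
O\big(e^{-c/\beta}+\beta^{-1}\sqrt{v/n}+\|\widehat\mu/\mu-1\|\big).
$$

## 6 Discussion

In [1], double robustness is deduced after the efficiency calculation. Reversing that order removes most of the work, because double robustness already gives the increment of the target between any two laws. Identity (5) also involves only the weights $\pi/\mu$ at the true law. We therefore never differentiate the reference policy or the preference function, and never bound importance weights along a submodel. The same identity holds for any target that is the mean of a doubly robust function of two nuisances.

# Appendix

## A Technical Proof

Sections A.1–A.3 contain the entire proof of the main theorem. Sections A.4 and A.5 prove the optimization bounds.

### A.1 Proof of Lemma 1

Given $(X,Y^{(2)})$, the response $Y^{(1)}$ has law $\mu(\cdot|X)$. Therefore $\mathbb Ew_\mu=1$ and

$$
m_h(X,Y^{(2)})=\mathbb E[w_\mu h\mid X,Y^{(2)}]. \tag{7}
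$$

In particular, $p(P)=\mathbb E[w_\mu g]$. Since $W'$ has the same law as $W$, and $Z$ has conditional mean $g$,

$$
\mathbb E\psi_{\nu,h}=\mathbb E\phi_{\nu,h}=\mathbb E[w_\mu h+w_\nu(g-h)].
$$

Subtracting proves the lemma. ∎

### A.2 Auxiliary lemma for Theorem 2

**Lemma 8.** *Suppose $\pi\le L\mu$. Along every submodel, $\frac d{dt}p(P_t)|_{t=0}=\mathbb E[\psi s]$. Moreover, some submodel has score $\psi-p(P)$. Thus $\psi-p(P)$ is the efficient influence function.*

*Proof.* **Step 1: the derivative.** Let $g_t$ be the preference function of $P_t$. Since $|\psi_{\mu,g_t}|\le1+L$, equations (5) and (2) give

$$
\frac{p(P_t)-p(P)}t=\mathbb E[\psi_{\mu,g_t}\,s]+o(1).
$$

By (2), $P_t\to P$ pointwise. So the conditional probability $g_t(x,y,y')$ tends to $g(x,y,y')$ at every triple of positive $P$-probability. Because $\pi\le L\mu$, almost surely only such triples contribute to $\psi_{\mu,g_t}(W)$. Dominated convergence, first in the sum defining $m_{g_t}$ and then in the expectation, gives the limit $\mathbb E[\psi s]$.

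**Step 2: the submodel.** Write $\psi=D+R$, where $D$ and $R$ are the two terms of (4) with $(\nu,h)=(\mu,g)$. Thus $R=k(Z-g)$, where $k=k(X,Y^{(1)},Y^{(2)})$ satisfies $|k|\le L/2$ and changes sign when the responses are exchanged. For $|t|<1/L$, set

$$
P_t=P\cdot\frac{e^{tD}}{\mathbb Ee^{tD}}\cdot(1+tR).
$$

The last factor is positive and has mean one given $(X,Y^{(1)},Y^{(2)})$, so it changes only the conditional law of $Z$. The factor $e^{tD}$ is a product over the two responses. Hence $P_t$ has the form (1), with

$$
\mu_t(y|x)\propto\mu(y|x)\,e^{t\,m_g(x,y)/2},\qquad g_t=g+t\,k\,g(1-g).
$$

The ratio $\pi/\mu_t$ is bounded. The function $g_t$ is skew, because $g(1-g)$ is symmetric in the responses and $k$ is antisymmetric. So $P_t\in\mathcal M$.

Finally, $D$ and $R$ are bounded and $\mathbb ED=p(P)$. Hence $P_t/P=1+t\{\psi-p(P)\}+O(t^2)$ uniformly, and the score is $\psi-p(P)$. ∎

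### A.3 Proof of Theorem 2

**Efficiency bound.** By Lemma 8 and $\mathbb Es=0$, a submodel has Cramér–Rao bound $\mathrm{Cov}(\psi,s)^2/(n\,\mathbb Es^2)$. By Cauchy–Schwarz this is at most $\mathrm{Var}(\psi)/n$, with equality for the score $s=\psi-p(P)$.

**Bias.** Write $w=w_\mu$, $\widehat w=w_{\widehat\mu}$ and $\widehat\psi=\psi_{\widehat\mu,\widehat g}$. Both weights lie in $[0,L]$, and $\widehat w-w=\widehat w\,(1-\widehat\mu/\mu)$. Hence $\|\widehat w-w\|\le La$. Lemma 1 and Cauchy–Schwarz give

$$
|\mathbb E\widehat\psi-p(P)|\le Lab. \tag{8}
$$

**Variance.** Put $U=w(\widehat g-g)$. By (7),

$$
\phi_{\widehat\mu,\widehat g}-\phi_{\mu,g}=(\widehat w-w)(Z-\widehat g)-\{U-\mathbb E[U\mid X,Y^{(2)}]\}.
$$

Neither conditional centering nor averaging over the swap increases an $L^2$ norm. Therefore

$$
\|\widehat\psi-\psi\|\le d:=L(a+b)\le2L.
$$

By the triangle inequality, the standard deviations of $\widehat\psi$ and $\psi$ differ by at most $d$. Also, since $0\le m_g\le 1$ and $\mathbb Ew^2\le L\,\mathbb Ew=L$,

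$$
\mathrm{sd}(\psi)\le\mathrm{sd}(\phi_{\mu,g})\le\tfrac12+\|w(Z-g)\|\le\tfrac12+\tfrac12\sqrt L\le\sqrt L.
$$

Thus $|\mathrm{Var}(\widehat\psi)-\mathrm{Var}(\psi)|\le d(2\sqrt L+d)$. The MSE of a sample mean is its variance plus its squared bias, so

$$
|\mathrm{MSE}-\mathrm{SEB}|\le\frac{d\,(2\sqrt L+d)}n+L^2a^2b^2. \tag{9}
$$

As $2\sqrt L+d\le4L$, this proves (6). ∎

The leading variance term in (9) is $2L^{3/2}(a+b)/n$. So (9) also recovers the dependence on the coverage constant recorded in [1, Appendix A.3].

### A.4 Proof of Theorem 5

We use the maximal inequality [15, Theorem 2.14.1], specialized to classes of VC type. There is a universal constant $K$ such that every class $\mathcal F$ of VC type $(A,v)$, with envelope at most $M$, satisfies

$$
\mathbb E\sup_{q\in\mathcal F}|(\mathbb E_n-\mathbb E)q|\le M\kappa,\qquad \kappa=K\sqrt{v\log A/n}. \tag{10}
$$

Measurability is automatic on a countable space. Multiplying a class by a fixed function, and its envelope by the absolute value of that function, preserves $(A,v)$. To see this, reweight $Q$ by the square of the function.

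If $\widehat\pi$ maximizes $\widehat V$ minus a penalty with values in $[0,\eta]$, then for any criterion $V$,

$$
\sup_\Pi V-V(\widehat\pi)\le\eta+2\sup_\Pi|\widehat V-V|. \tag{11}
$$

Take $V=p^*$ and $\widehat V=\widehat p_{\rm DR}$. Coverage allows $\eta=\beta\log L$, and (8) bounds the bias uniformly over $\Pi$. For the fluctuation, use the invariance of $P$ under the swap, and then (7) with Jensen's inequality conditional on all the pairs $(X_i,Y_i^{(2)})$:

$$
\mathbb E\sup_\Pi|(\mathbb E_n-\mathbb E)\widehat\psi|
\le\mathbb E\sup_\Pi|(\mathbb E_n-\mathbb E)[w\widehat g]|
+\mathbb E\sup_\Pi|(\mathbb E_n-\mathbb E)[\widehat w(Z-\widehat g)]|.
$$

Each class on the right is $\Pi$ times a fixed function and has envelope at most $L$. By (10) and (11),

$$
\mathbb E\,\mathrm{Gap}(\widehat\pi)\le\beta\log L+4L\kappa+2Lab.\qquad∎
$$

### A.5 Proof of Theorem 7

**DRPO.** For almost every prompt $x$, a draw $y^*$ from $\pi^*$ maximizes $r(\cdot,x)$. Since $\sigma'\ge\sigma'(2B)$ on $[-2B,2B]$, for all $y,y'$ we have

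$$
g(x,y^*,y')-g(x,y,y')\ge\sigma'(2B)\{r(y^*,x)-r(y,x)\}.
$$

Averaging, with $y\sim\widehat\pi$ and $y'\sim\mu$, gives $\sigma'(2B)\{J(\pi^*)-J(\widehat\pi)\}\le\mathrm{Gap}(\widehat\pi)$. Also $b\le\frac12\|\widehat r-r\|$, because $\sigma$ is $\frac14$-Lipschitz. Now apply Theorem 5.

**PPO.** This baseline maximizes $\widehat V(\pi)=\mathbb E_n\sum_y\pi(y|X)\widehat r(y,X)$ minus $\beta\,\mathbb E_nD_{\rm KL}[\pi\|\mu]$ over $\Pi$. The inner sum equals $\mathbb E[w\widehat r\mid X]$. As in A.4, Jensen's inequality and (10) give $\mathbb E\sup_\Pi|\widehat V-\mathbb E\widehat V|\le LB\kappa$. The bias satisfies

$$
|\mathbb E\widehat V(\pi)-J(\pi)|=|\mathbb E[w(\widehat r-r)]|\le\sqrt L\,\|\widehat r-r\|.
$$

Apply (11) with $V=J$ and $\eta=\beta\log L$.

**DPO.** The reward difference implied by a policy is

$$
\Delta_\pi(x,y,y')=\beta\log\frac{\pi(y|x)}{\mu(y|x)}-\beta\log\frac{\pi(y'|x)}{\mu(y'|x)}.
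$$

The DPO conditions [1, Assumptions 5–7] provide the following.

- For all $\pi\in\Pi$, $|\Delta_\pi|\le2B$. For some $\pi_0\in\Pi$, $\Delta_{\pi_0}(x,y,y')=r(y,x)-r(y',x)$.
- Both $\mu$ and $\widehat\mu$ are at least some $\epsilon>0$.
- Each prompt $x$ has a response $y_x$ whose reward exceeds all others by at least a constant $\gamma>0$.

We prove the bound with $c=\gamma/2$. We may assume $\beta\le1$, since otherwise $e^{-c/\beta}\ge e^{-c}$ while the shortfall is at most $2B$.

Let $\rho=\widehat\mu/\mu$, and let $\ell(u)=\log(1+e^u)-Zu$, which is 1-Lipschitz. The DPO policy $\widetilde\pi$ minimizes $\mathbb E_n\ell(\Delta_\pi+\delta)$ over $\Pi$, where

$$
\delta=\beta\log\rho(Y^{(2)}|X)-\beta\log\rho(Y^{(1)}|X).
$$

Since $\rho\ge\epsilon$, we have $\mathbb E|\delta|\le2\beta\|\rho-1\|/\epsilon$.

For each prompt some response has $\pi/\mu\ge1$, so the first two conditions give $\pi\ge\lambda:=\epsilon e^{-2B/\beta}$ for all $\pi\in\Pi$. Hence $\ell(\Delta_\pi)$ is $\lambda^{-1}$-Lipschitz in each of $\pi(Y^{(1)}|X)$ and $\pi(Y^{(2)}|X)$. Given a finitely supported law of $W$, take a net of $\Pi$ under the average of its two prompt–response marginals. This shows that the losses $\ell(\Delta_\pi)$ form a class of VC type $(2AL/\lambda,v)$ with envelope $1+2B$. Note that $\log(2AL/\lambda)=O(1/\beta)$.

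The conditional mean of $\ell(u)$ given $(X,Y^{(1)},Y^{(2)})$ has derivative zero at $u=\Delta_{\pi_0}$ and second derivative at least $\sigma'(2B)$ on $[-2B,2B]$. Put $\xi=\Delta_{\widetilde\pi}-\Delta_{\pi_0}$. Apply (11) with $V=-\mathbb E\ell(\Delta_\pi)$, $\widehat V=-\mathbb E_n\ell(\Delta_\pi+\delta)$ and $\eta=0$, and then use (10):

$$
\tfrac12\sigma'(2B)\,\mathbb E\|\xi\|^2
\le2\,\mathbb E\sup_\Pi|(\mathbb E_n-\mathbb E)\ell(\Delta_\pi)|+2\,\mathbb E|\delta|
=O\Big(\sqrt{\frac v{\beta n}}+\beta\|\rho-1\|\Big). \tag{12}
$$

We finish with a margin argument of the kind used for plug-in classifiers [16]. For $y\ne y_x$,

$$
\widetilde\pi(y|x)\le\frac{\widetilde\pi(y|x)}{\widetilde\pi(y_x|x)}\le\epsilon^{-1}e^{-\Delta_{\widetilde\pi}(x,y_x,y)/\beta}.
$$

Either $\Delta_{\widetilde\pi}(x,y_x,y)\ge c$ or $|\xi(x,y_x,y)|>c$. In both cases,

$$
\widetilde\pi(y|x)\le\epsilon^{-1}e^{-c/\beta}+\xi(x,y_x,y)^2/c^2.
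$$

There are at most $1/\epsilon$ responses, and each ordered pair has conditional probability at least $\epsilon^2$. Summing over $y\neq y_x$ and averaging over $x$ gives

$$
J(\pi^*)-J(\widetilde\pi)\le2B\epsilon^{-2}\big\{e^{-c/\beta}+\|\xi\|^2/c^2\big\}.
$$

Together with (12) and $\beta\le1$, this proves the DPO bound. ∎
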